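# Tight Running-Time Bounds for the Union-Free Generic Depth under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-free generic (ufg) depth measures how central a partial order is in a sample of $n$ partial orders on $m$ items. We determine how far its computation can be accelerated, up to constants in the exponents and assuming the Exponential Time Hypothesis for the lower bounds. All depth values can be computed in time $2^{O(m^2\log m)}\,\mathrm{poly}(n)$. This is optimal even for deciding whether a given observation is a deepest one, although there are fewer than $2^{m^2}$ partial orders. For additive error $\varepsilon$, the optimal time is $(nm)^{\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$. Both lower bounds hold for orders generated by two performance measures. For linear orders, which come from a single measure, the optimal exact time drops to $2^{\Theta(m^2)}\,\mathrm{poly}(n)$, and there is a fully polynomial randomized additive approximation.

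**Keywords:** partial orders, data depth, benchmarking, Exponential Time Hypothesis, order dimension

## 1. Introduction

*Partial orders* arise whenever objects are judged by several criteria that may disagree. In machine learning, each benchmark data set orders the competing algorithms in this way, so a benchmark suite yields a sample of partial orders. Blocher, Schollmeyer, Jansen and Nalenz [2] introduced the *ufg depth* to separate the typical members of such a sample from the outlying ones.

Running time limits the use of this method. The analysis of five classifiers in [2] takes about four hours, and that of eleven optimizers in [10] about seven. In [6], the cost restricts the analysis to four out of 354 methods. The implementation in [2] faces two obstacles: there are many subsets of the sample, and testing whether one of them is union-free and generic is difficult. It reduces both by structural arguments and leaves their inherent cost open. This cost is the subject of the present paper.

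The closest works are [2] and its extended version [3], which give exact algorithms that enumerate subsets, and [11], whose description of ufg sets we use throughout. The depth is extended to other data types in [4], with a different weighting that we do not treat. We know of no earlier complexity lower bound for the ufg depth. For its Euclidean model, the simplicial depth, Afshani, Sheehy and Stein [1] prove #P-completeness and W[1]-hardness in the dimension. There, simplices are easy to recognize and additive approximation follows by sampling. For partial orders, recognition is itself hard, and both exact and approximate computation become more expensive than for linear orders.

Several of our tools are standard. Grouping the variables of a formula goes back at least to [5]. Passing to solutions without repeated symbols follows the strategy of Lokshtanov, Marx and Saurabh [9]. We also use interpolation as in [14] and rejection sampling in the style of [8]. The main new ingredient is the construction behind Lemma 7, which encodes of the order of $m^2\log m$ bits by recording which observation supplies which pair of items.

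Sections 2 and 3 fix the notation and recall the depth. Section 4 presents the results, Section 5 relates them to benchmarking, and Section 6 concludes. The formal theorems and all proofs are in the appendix.

## 2. Preliminaries

Let $M$ be a set of $m\ge2$ items. A *pair* is an ordered pair of distinct items, and $N=m(m-1)$ is the number of pairs. We omit the reflexive part of a partial order (*poset*) and treat it as a set of pairs. The set of all posets on $M$ is $\mathcal P$. Two posets *agree* on a pair if both contain it or both lack it. We write $[k]=\{1,\dots,k\}$ and take logarithms to base 2.

A poset has *dimension at most two* if it is the intersection of two linear orders, that is, the dominance order of two performance measures without ties. A *block poset* is a union $(A_1\times B_1)\cup\dots\cup(A_t\times B_t)$ in which all the sets $A_i,B_i$ are pairwise disjoint. Block posets have dimension at most two. For the first linear order, list $A_1,B_1,\dots,A_t,B_t$ and then the unused items. For the second, list the unused items and then $A_t,B_t,\dots,A_1,B_1$, reversing each of these sets internally.

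A formula in conjunctive normal form is *sparse* if each clause has one to three literals, on distinct variables, and each variable occurs at most three times. Satisfiability of sparse formulas is NP-complete [13]. The *Exponential Time Hypothesis* says that 3-SAT needs time exponential in the number of variables. By the sparsification lemma [7] and the linear-size reduction in [13], it is equivalent to the following statement.

> **(ETH)** There is $\delta>0$ such that satisfiability of sparse formulas with $\ell$ variables cannot be decided in time $O(2^{\delta\ell})$.

If ETH is assumed for randomized algorithms, our lower bounds hold for those as well.

## 3. Union-Free Generic Sets and Their Witnesses

Following [2], the closure of $S\subseteq\mathcal P$ is
$$\gamma(S)=\Big\{q\in\mathcal P \;\Big|\; \bigcap S\subseteq q\subseteq\bigcup S\Big\}.$$
Thus $q\in\gamma(S)$ if and only if, on every pair, some member of $S$ agrees with $q$. The family $\mathscr S$ of *ufg sets* consists of all $S$ that satisfy two conditions:

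- (C1) $S\subsetneq\gamma(S)$.
- (C2) $\gamma(S)$ is not a union of closures of proper subsets of $S$.

A sample is given as a list of $n$ posets, with repetitions allowed, and has empirical measure $\nu_n$. Put
$$w(S)=\prod_{r\in S}\nu_n(r),\qquad Z=\sum_{S\in\mathscr S}w(S),\qquad A(p)=\sum_{S\in\mathscr S:\ p\in\gamma(S)}w(S).$$
The *empirical ufg depth* is $D_n(p)=A(p)/Z$, with $D_n\equiv0$ if $Z=0$.

Given $S$ and $q$, a pair is *private* for $r\in S$ if $r$ is the only member that agrees with $q$ on it. We call $q\in\gamma(S)$ a *witness* if every member has a private pair. A set of at least two posets is ufg exactly when it has a witness, see [11] and Lemma 1.

**Example 1.** On five items, let $r_1=\{(a,h)\}$, $r_2=\{(h,b)\}$ and $r_3=\{(u,v)\}$. A witness for $\{r_1,r_2,r_3\}$ would contain all three pairs. It would then contain $(a,b)$, which no member supplies, so the set is not ufg. It becomes ufg when $(a,b)$ is added to $r_3$.

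## 4. Complexity of the UFG Depth and $\mathscr S$

The table gives the optimal running times, up to polynomial factors. The upper bounds are unconditional, and the lower bounds assume ETH. For $0<\varepsilon<1$, let $\kappa(\varepsilon)$ be the least integer $\kappa\ge2$ with $\kappa!\ge1/\varepsilon$. Then $\kappa(\varepsilon)\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.

| Task | All posets, or dimension at most two | Linear orders |
|---|---|---|
| Exact depth | $2^{\Theta(m^2\log m)}$ | $2^{\Theta(m^2)}$ |
| Depth within $\pm\varepsilon$ | $(nm)^{\Theta(\kappa(\varepsilon))}$ | $\mathrm{poly}(n,m,1/\varepsilon)$, randomized |
| Testing $S\in\mathscr S$, in terms of $m$ | $2^{\Theta(m^2)}$ | polynomial |
| Testing $S\in\mathscr S$, for fixed $\#S=K$ | $m^{\Theta(K)}$ | polynomial |

### 4.1 Complexity of the Empirical UFG Depth

Enumerating subsets of the sample gives a running time whose degree in $n$ grows with $m$. This can be avoided, because

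> **(R1)** *all depth values can be computed in time $2^{O(m^2\log m)}\,\mathrm{poly}(n)$,*

see Theorem 5. Since $\#\mathcal P<2^{m^2}$, one might expect that the logarithm can be removed. Our main result, Theorem 8, says that under ETH

> **(R2)** *the exponent $m^2\log m$ is necessary, even to decide whether a given observation has maximal depth.*

One may instead accept a small error. Large ufg sets carry little weight, whatever the sample, and may be ignored. Theorem 4 shows that, under ETH and up to a constant in the exponent,

> **(R3)** *ignoring all sets with more than $\kappa(\varepsilon)$ members is an optimal way to reach additive error $\varepsilon$.*

In particular, ETH excludes an approximation in time polynomial in $n$, $m$ and $1/\varepsilon$. The lower bounds in (R2) and (R3) use only posets of dimension at most two. This dimension cannot be lowered, since by Theorem 9

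> **(R4)** *linear orders admit exact computation with exponent $O(m^2)$ and fully polynomial randomized additive approximation.*

The same theorem shows that the exponent $m^2$ is optimal under ETH.

### 4.2 Complexity of $\mathscr S$

The test in [2, Section 6.1] tries every choice of one distinguishing pair per member. Another test tries every poset as a witness. By Theorem 3,

> **(R5)** *membership in $\mathscr S$ is NP-complete, and under ETH both tests have optimal exponents up to constant factors.*

## 5. Consequences for Comparing Machine Learning Algorithms

The worst-case cost of a ufg analysis rises when a second performance measure is introduced. Further measures can change only the constants in the exponents.

The cost of accuracy grows slowly. For any sample, sets with at most five members determine every depth value to within $1/120$, and sets with at most seven members do so to within $1/5040$.

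The lower bounds are asymptotic worst-case statements and do not predict the running time on a particular benchmark suite. The samples used for (R2) have size $2^{O(m\log m)}$, and their two deepest posets are tied or very nearly tied.

## 6. Conclusion

Under ETH, we have determined the order of the optimal exponents for computing the ufg depth, approximating it, and recognizing ufg sets. Three questions remain open.

**Small samples:** Does the lower bound in (R2) persist when $n$ is polynomial in $m$?

**Derandomization:** Can the approximation in (R4) be made deterministic in polynomial time?

**Constants:** What are the best constants in the exponents of the table?

## Appendix A. Proofs of Section 4

Throughout, $\theta$ is a sufficiently small positive constant. It depends only on $\delta$ and may change between statements. We use the elementary bounds
$$\sum_{\#T=j}w(T)\le\frac1{j!},\qquad \Pi:=\prod_{r\in\mathcal P}\big(1+\nu_n(r)\big)<3. \tag{1}$$

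The first lemma collects the basic facts about witnesses. Part 1 is from [11], and the second test in Part 5 is from [2].

**Lemma 1.**

1. $S\in\mathscr S$ if and only if $\#S\ge2$ and $S$ has a witness. In that case $\#S\le N$.
2. Two posets form a ufg set if and only if they differ on at least two pairs. Any two members of a ufg set form a ufg set.
3. A set $S$ of at least three pairwise disjoint posets is ufg if and only if some poset $q\subseteq\bigcup S$ meets every member.
4. A set of at least two linear orders is ufg if and only if every member contains a pair that lies in no other member.
5. Membership of $S$ in $\mathscr S$ can be tested in time $\min\{2^N,N^{\#S}\}\,\mathrm{poly}(m,\#S)$.

*Proof.* 1. Condition (C1) fails if $\#S\le1$. Otherwise, (C2) says that some $q\in\gamma(S)$ lies in no $\gamma(S\setminus\{r\})$, which means that $q$ is a witness. Such a $q$ is not in $S$, so (C1) follows. Different members have different private pairs, so $\#S\le N$.

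2. Two members of a ufg set differ on the private pairs of both. Conversely, let $r,r'$ differ on at least two pairs. Any third poset in their closure is a witness. If neither contains the other, take $r\cap r'$. If $r\subsetneq r'$, some pair in the transitive reduction of $r'$ is not in $r$, and we delete it from $r'$.

3. Here $\bigcap S=\emptyset$, and every pair is missing from at least two members. So the private pairs of $r$ are exactly those in $r\cap q$.

4. If $(a,b)$ is private for $r$, then $(a,b)$ or $(b,a)$ lies in $r$ only. Conversely, if $(a,b)$ lies in $r$ only, then $(b,a)$ is private for $r$ with respect to $q=\bigcap S$.

5. For the first bound, try every relation as a witness. For the second, try every choice of one pair $e_r$ per member, and check whether the transitive hull $q$ of $\bigcap S\cup\{e_r\mid e_r\in r\}$ is a witness. Suppose the $e_r$ are private with respect to a witness $q^*$. Then $\bigcap S\subseteq q\subseteq q^*$, and $q$ agrees with $q^*$ on every $e_r$. Hence $q$ is a witness. ∎

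Several reductions start from the following problem. A *crossword* of size $k$ over an alphabet $\Sigma$ consists of nonempty lists $R_1,\dots,R_k,C_1,\dots,C_k\subseteq\Sigma^k$. A *solution* is a matrix in $\Sigma^{k\times k}$ whose $i$th row is in $R_i$ and whose $j$th column is in $C_j$, for all $i,j$.

**Lemma 2.** Take a sparse formula with $\ell$ variables and an integer $k\ge1$, and put $b=\lceil9\ell/k^2\rceil+12$. In time $2^{bk}\,\mathrm{poly}(\ell,k)$ one can construct a crossword of size $k$ over $\{0,1\}^b$ that has a solution if and only if the formula is satisfiable.

*Proof.* Distribute the variables among the $k$ columns, with at most $\lceil\ell/k\rceil$ in each. Then assign the clauses to rows, one at a time. An occurrence of a variable of column $j$ in a clause of row $i$ occupies one of the $b$ bit positions of cell $(i,j)$.

A clause fits into a row unless one of the at most three cells it needs already has $b-2$ or more occupied positions. Each column receives at most $3\lceil\ell/k\rceil$ occurrences in total. So at most $9\lceil\ell/k\rceil/(b-2)<k$ rows are excluded, and every clause can be placed.

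Let $R_i$ contain the fillings of row $i$ that satisfy all clauses of that row. Let $C_j$ contain the fillings of column $j$ in which all occurrences of the same variable carry the same bit. These lists are nonempty, and a solution exists exactly when the formula is satisfiable. ∎

We first treat the membership test.

**Theorem 3.** The following statements hold even for sets of pairwise disjoint nonempty block posets.

1. Deciding whether $S\in\mathscr S$ is NP-complete. Under ETH, it is impossible in time $2^{\theta m^2}\,\mathrm{poly}(\#S)$.
2. Under ETH, for every sufficiently large fixed $K$, sets of size $K$ cannot be tested in time $O(m^{\theta K})$.

*Proof.* 1. A witness certifies membership, so the problem is in NP. Take a sparse formula with $\ell\ge2$ variables and at least one clause, and put $t=\lceil\sqrt\ell\rceil$. Each variable shares a clause with at most six others. By greedy coloring with seven colors, we can give the variables distinct positions $(i,j)\in[t]\times[7t]$ so that variables in a common clause have different $j$.

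Introduce items $a_{i,h}$, $b_j$ and $c_{i,h}$ for $i\in[t]$, $j\in[7t]$ and $h\in[3]$. Represent the $h$th occurrence of variable $(i,j)$ by $(a_{i,h},b_j)$ if it is positive, and by $(b_j,c_{i,h})$ if it is negative. The set $S$ has two kinds of members:

- for each clause, the poset consisting of the pairs of its literals;
- for each $i\in[t]$, a *frame*, consisting of all pairs $(a_{i,h},c_{i',h'})$ with $i'\ne i$ and one pair on two new items.

These are pairwise disjoint block posets on $m=15t$ items, so Lemma 1(3) applies.

A poset $q\subseteq\bigcup S$ cannot contain both $(a_{i,h},b_j)$ and $(b_j,c_{i,h'})$, because $(a_{i,h},c_{i,h'})\notin\bigcup S$. So if $q$ meets every member, it selects consistent literals from all clauses.

Conversely, given a satisfying assignment, let $q$ consist of the frames and the pairs of all true literals. Consecutive pairs in $q$ have the form $(a_{i,h},b_j),(b_j,c_{i',h'})$ with $i\ne i'$. Hence $q$ is a poset, and it meets every member. The reduction is polynomial and $m^2=O(\ell)$, which proves both claims.

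2. Put $k=\lfloor K/3\rfloor$ and take the crossword of Lemma 2. Introduce an item $h$, items $a_{i,u}$ for $u\in R_i$, and items $c_{j,v}$ for $v\in C_j$. Let $S$ contain the following posets:

- $\{(a_{i,u},h)\mid u\in R_i\}$ for each $i\in[k]$;
- $\{(h,c_{j,v})\mid v\in C_j\}$ for each $j\in[k]$;
- for each residue $t$ modulo $k$, the set $\{(a_{i,u},c_{j,v})\mid i+j\equiv t,\ u_j=v_i\}$ together with one pair on two new items;
- $K-3k$ further posets, each a single pair on two new items.

They are pairwise disjoint block posets. For the third kind, $i$ and $j$ determine each other, and there is one block for each $i$ and each symbol.

Suppose a poset $q\subseteq\bigcup S$ meets every member. Then it contains pairs $(a_{i,u^i},h)$ and $(h,c_{j,v^j})$ for all $i,j$. Transitivity forces $u^i_j=v^j_i$, so we obtain a solution. Conversely, a solution gives such a $q$: take the transitive hull of these pairs and add the pairs on new items.

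For fixed $k$ we have $m=O(2^{9\ell/k})$, and the construction takes time $2^{O(\ell/k)}\,\mathrm{poly}(\ell)$. For large $K$, a test in time $O(m^{\delta k/10})$ would therefore contradict ETH. ∎

The next theorem transfers this bound to approximate depth values.

**Theorem 4.** Write $\kappa=\kappa(\varepsilon)$.

1. Restricting $A(p)$ and $Z$ to sets of size at most $\kappa$ changes $D_n(p)$ by at most $\varepsilon$. The restricted value can be computed in time $(nm)^{O(\kappa)}$.
2. Under ETH, for every sufficiently small fixed $\varepsilon$, no algorithm computes $D_n(p)$ within $\pm\varepsilon$ in time $O((nm)^{\theta\kappa})$. This holds even if $n\le\kappa$, all observations are block posets, and $p$ is one of them.

*Proof.* 1. Let $Z_j$ be the total weight of the ufg sets of size $j$. Count each such set once for each of its two-element subsets. Lemma 1(2) and (1) give
$$\binom j2 Z_j\le\frac{Z_2}{(j-2)!}.$$
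In particular, $Z_2=0$ implies $Z=0$, and then both values are zero. Otherwise,
$$\sum_{j>\kappa}Z_j\le2Z_2\sum_{j>\kappa}\frac1{j!}\le\frac{2Z_2}{\kappa\cdot\kappa!}\le\varepsilon Z.$$
So $D_n(p)$ is a convex combination of the restricted value and a number in $[0,1]$, where the latter has weight at most $\varepsilon$. The running time follows from Lemma 1(5).

2. Put $K=\lfloor\kappa/3\rfloor$, and let $S$ consist of $K$ pairwise disjoint nonempty block posets. We use the assumed algorithm to decide which subsets $T\subseteq S$ are ufg, in order of increasing size. All two-element subsets are ufg by Lemma 1(2).

Let $\#T=j\ge3$. Take the sample that lists each member of $T$ once, and fix $p\in T$. We already know the contributions $A'$ and $Z'$ of the proper subsets of $T$ to $A(p)$ and $Z$. Put $\eta=j^{-j}$. Then $D_n(p)$ equals $(A'+\eta)/(Z'+\eta)$ if $T\in\mathscr S$, and $A'/Z'$ otherwise.

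Two members of $T\setminus\{p\}$ do not have $p$ in their closure, so $Z'-A'\ge j^{-2}$. Also $Z'+\eta\le\sum_{i\ge2}1/i!<1$. The two possible values therefore differ by
$$\frac{\eta\,(Z'-A')}{Z'(Z'+\eta)}\ge K^{-K-2}.$$
For large $\kappa$, this exceeds $2/(\kappa-1)!>2\varepsilon$. Hence at most $2^K$ calls decide whether $S\in\mathscr S$, and Theorem 3(2) applies. ∎

We turn to exact computation, beginning with the upper bound.

**Theorem 5.** All values of $D_n$ can be computed in time $2^{O(m^2\log m)}\,\mathrm{poly}(n)$.

*Proof.* Fix an ordering of the distinct observations, and number the members of each subset $S$ by $1,\dots,\#S$ in that order. By Lemma 1(1), we only need $\#S\le N$.

The *profile* of $S$ records $\#S$ and, for each pair, the answers to two questions: which members contain it, and which members lack it? An answer is "none", "several", or the number of the unique such member. There are at most $(N+1)(N+2)^{2N}$ profiles.

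If $r$ comes after all members of $S$, the profile of $S\cup\{r\}$ is determined by $r$ and the profile of $S$. Processing the observations one by one, we can thus maintain the total weight of the subsets with each profile. All these weights are integer multiples of $n^{-N}$ and are less than 3.

A profile determines $\gamma(S)$, and it determines whether any given $q$ is a witness. Trying all $q$ for each profile yields $Z$ and all values $A(p)$. ∎

The matching lower bound needs two lemmas. Call a matrix *proper* if no row and no column contains a symbol twice.

**Lemma 6.** Let $s$ be a prime with $4k\le s\le8k$. In time $2^{O(k^2)}$ one can list matrices $\rho\in\mathbb Z_s^{k\times k}$ such that, for every $W\in\mathbb Z_s^{k\times k}$, some $W+\rho$ is proper.

*Proof.* Given $W$, we fix the entries of $\rho$ in rounds. At first, all cells are *open*. In each round, choose $\alpha,\beta,\zeta\in\mathbb Z_s$ and tentatively put $\rho_{ij}=\alpha i+\beta j+\zeta$ in every open cell. An open cell is fixed if its value in $W+\rho$ differs from all other values in its row and column, whether these are fixed or tentative. The other open cells stay open.

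For uniformly random $\alpha,\beta,\zeta$, each of the $2k-2$ possible coincidences of an open cell has probability $1/s$. Thus some choice leaves fewer than half of the open cells open. After $O(\log k)$ rounds, all cells are fixed and $W+\rho$ is proper.

To describe $\rho$ without knowing $W$, record for each round the three residues and one bit per open cell, saying whether it is fixed. This takes at most $2k^2+O(\log^2k)$ bits. List all matrices that have such a description. ∎

**The construction.** Take a crossword of size $k$ over $\mathbb Z_s$, with $s$ as in Lemma 6. Add the lists $R_i=C_i=\mathbb Z_s^k$ for $k<i\le s$. We build posets for which a ufg set chooses rows and columns, and its witness points to a cell in which they disagree.

*Variables.* We use Boolean variables $x_i,x'_i$ for $i\in[s]$, variables $y_c,y'_c$ for $c\in\mathbb Z_s$, and three more variables $\sigma,d,d'$. Let $\Phi=\Phi_x\wedge\Phi_y$ be the following formula in conjunctive normal form.

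- $\Phi_x$ says that exactly one of $x_1,\dots,x_k$ and exactly one of $x'_1,\dots,x'_k$ is true, and that $x_i,x'_i$ are false for $i>k$.
- $\Phi_y$ says that exactly one $y_c$ and exactly one $y'_{c'}$ is true. It also has the clauses $\neg d\vee\neg y_c\vee\neg y'_c$ for all $c$. So $d$ may be true exactly when $c\ne c'$.

We express "exactly one of $z_1,\dots,z_t$" by the clause $z_1\vee\dots\vee z_t$ and the implications $z_i\to a_i$, $a_i\to a_{i+1}$ and $a_i\to\neg z_{i+1}$ for $i<t$, with new auxiliary variables $a_i$, see [12]. Then $\Phi$ has total length $O(k)$, and its two parts share no variable.

*Pairs.* Every variable is an item. The *row tokens* are the pairs $(x_j,y_c)$ and the *column tokens* are the pairs $(x'_i,y'_c)$, where $i,j\in[k]$ and $c\in\mathbb Z_s$. Under an assignment, a token is *true* if both of its variables are true.

A *literal pair* joins a variable $z$ to a new item $o$ that is used for this pair only. If $z$ is one of the $x_i,x'_i$, then $(z,o)$ stands for $z$ and $(o,z)$ stands for $\neg z$. For all other variables, the directions are exchanged. A literal pair is *true* if its literal is true. We claim:

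> $(*)$ A set of tokens and literal pairs is a poset if and only if some assignment makes all of them true.

Indeed, the pairs that start at a variable require one truth value, and those that end at it require the other. So a set can be made true exactly when it contains no consecutive pairs $(a,b),(b,c)$. Such a set is a poset. Conversely, a poset with consecutive pairs contains a triangle. Our pairs form two complete bipartite graphs together with pendant edges, so they contain no triangle.

*Posets.* A *flag* is a literal pair for $\neg\sigma$. Literal pairs are shared between the following posets only where this is stated.

- *Row class* $i\in[s]$ has one member for each $u\in R_i$. It consists of the tokens $(x_j,y_{u_j})$ for $j\in[k]$, a literal pair for $\neg x'_i$, and a flag. The last two pairs are common to the class.
- *Column class* $j\in[s]$ has one member for each $v\in C_j$. It consists of the tokens $(x'_i,y'_{v_i})$ for $i\in[k]$, a literal pair for $\neg x_j$, and a flag. The last two pairs are common to the class.
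- Each clause of $\Phi$ has a *clause poset*, consisting of a flag and one pair for each of its literals.
- The poset $f$ consists of one literal pair for $\sigma$.
- The poset $g$ consists of a flag and a literal pair for $d$. The poset $g'$ consists of the same flag and a literal pair for $d'$.
- The poset $p$ consists of all tokens and all flags.

All of these are block posets on a common set of $O(k)$ items. Let $\mathcal B$ consist of the class members, the clause posets and $f$. Put
$$\mathcal T=\big\{T\subseteq\mathcal B\cup\{p\}\;\big|\;p\in\gamma(T\cup\{g\})\big\}.$$
Replacing $g$ by $g'$ gives the same family, since the two pairs on which they differ lie in no other poset of the construction.

**Lemma 7.** For every $T\in\mathcal T$, if $T\cup\{g\}\in\mathscr S$, then $T\cup\{g'\}\in\mathscr S$. The converse implication fails for some $T\in\mathcal T$ if and only if the crossword has a proper solution.

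*Proof.* Write $S=T\cup\{g\}$ and $S'=T\cup\{g'\}$. Both sets cover all flags. If $\#T\le1$, this forces $T=\{p\}$, and both sets are ufg by Lemma 1(2). So let $\#T\ge2$. Each pair of $g$ or $g'$ lies in at most two members, and hence $\bigcap S=\bigcap S'=\emptyset$.

Say that an assignment *serves* a member $r$ if some pair is missing from $r$ only, or some true pair lies in $r$ only. Each of the two sets is ufg exactly when some assignment serves all its members. In one direction, apply $(*)$ to a witness. In the other, let $q$ consist of the true pairs that lie in exactly one member. This is a poset by $(*)$. A pair missing from only one member lies in at least two and is therefore not in $q$. So $q$ is a witness.

Under a given assignment, a member of $T$ is served in $S$ if and only if it is served in $S'$. Making $d'$ true serves $g'$ and affects no other member. This proves the first claim. For the converse, we distinguish three cases.

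*Case 1: $p\in T$.* Suppose an assignment serves all of $S'$. Since $p$ contains every token, no other member relies on a true token. Reassign the variables of $\Phi_y$ so that $\Phi_y$ holds and $d$ is true. If $p$ relies on a true token, we keep that token true. This is possible because it prescribes only one of the two indices $c\ne c'$. Now $g$ and the clause posets of $\Phi_y$ are served by their own literal pairs, and all other members remain served. So $S\in\mathscr S$.

*Case 2: $p\notin T$ and $f\notin T$.* Suppose an assignment serves all of $S'$, and make $\sigma$ false. Then $g$ is served by its flag. The members of $T$ remain served, since only $f$ contains the positive literal $\sigma$. So $S\in\mathscr S$.

*Case 3: $p\notin T$ and $f\in T$.* As all flags are covered, $T$ contains every clause poset and a member of every class. The poset $f$, any clause poset, and $g$ or $g'$ are pairwise disjoint. Thus no pair is missing from exactly one member.

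Consider an assignment that serves all of $T$. It serves $f$, so $\sigma$ is true and all flags are false. It serves the clause posets, so it satisfies $\Phi$. Hence exactly one row token and one column token are true. Two members of the same class would need different true tokens of the same kind. So if $T$ contains two such members, neither $S$ nor $S'$ is ufg.

It remains to consider sets $T$ with exactly one member of each class, given by vectors $u^1,\dots,u^s$ and $v^1,\dots,v^s$. The $s$ row members have $k$ tokens each and cover all $sk$ row tokens, so each row token lies in exactly one member. The same holds for the column tokens. Equivalently,
$$i\mapsto u^i_j\ \ (j\in[k])\quad\text{and}\quad j\mapsto v^j_i\ \ (i\in[k])\quad\text{are bijections }[s]\to\mathbb Z_s. \tag{2}$$

Take an assignment that satisfies $\Phi$ and makes $\sigma,x'_i,x_j,y_c,y'_{c'}$ true. Every class member except those of $u^i$ and $v^j$ is served by a literal pair. These two are served if and only if $c=u^i_j$ and $c'=v^j_i$. Therefore $S'$ is always ufg, as we can make $d$ false and $d'$ true. Serving $g$ requires $d$ to be true. So $S$ is ufg if and only if $u^i_j\ne v^j_i$ for some $i,j\in[k]$.

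Consequently, if the converse implication fails, then $u^i_j=v^j_i$ for all $i,j\in[k]$. This matrix is a solution, and it is proper by (2).

Conversely, take the rows and columns of a proper solution as $u^i$ and $v^j$ for $i,j\le k$. The additional lists are unrestricted, so the remaining vectors can be chosen to satisfy (2). Together with the clause posets and $f$, these members form a set $T\in\mathcal T$ for which the converse implication fails. ∎

We can now prove the main result.

**Theorem 8.** Under ETH, no algorithm decides in time $2^{\theta m^2\log m}\,\mathrm{poly}(n)$ whether a given observation has maximal depth, even if all observations are block posets. The maximum may be taken over $\mathcal P$ or over the sample. The same bound holds for computing the depth of a given observation.

*Proof.* *Step 1: The sample.* Start from the construction above. Add a pair $e$ on two new items, and write $r^+=r\cup\{e\}$. The *light* posets are $g$, $(g')^+$, and $r,r^+$ for all $r\in\mathcal B$. Let $L$ be their number. The sample lists every light poset once and each of $p,p^+$ exactly $H=2L^2$ times. All observations are block posets, $m=O(k)$, and $n=2^{O(k\log k)}$.

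*Step 2: Only $p$ and $p^+$ can be deepest.* Let $z\notin\{p,p^+\}$ be a poset, and let $z^*\in\{p,p^+\}$ agree with $z$ on $e$.

By Lemma 1(2), no ufg set contains both $p$ and $p^+$. So a ufg subset of the sample with at most one light member consists of one light poset and one of $p,p^+$. If its closure contains $z$, it also contains $z^*$, because $z^*$ agrees with $z$ on $e$ and with both $p$ and $p^+$ elsewhere.

Moreover, $z$ differs from $z^*$ on some pair $e'\ne e$, and some light poset $r$ agrees with $z^*$ on $e'$. Indeed, every pair of $p$ lies in a light poset, and every pair is missing from $f$ or from $g$. Since $r$ lacks at least two tokens, $\{z^*,r\}$ is ufg. This set has weight $H/n^2$, and its closure contains $z^*$ but not $z$.

By (1), the sets with at least two light members have total weight at most $\binom L2\Pi/n^2<H/n^2$. Hence $A(z^*)>A(z)$.

*Step 3: Comparing $p$ and $p^+$.* If $e$ lies in some but not all members of a set, its closure contains both $p$ and $p^+$ or neither. Sets in which no member contains $e$ do not contribute to $A(p^+)$. Sets in which every member contains $e$ do not contribute to $A(p)$.

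Adding $e$ to all members of a set preserves the ufg property and adds $e$ to every poset in the closure. Hence the contributions of the last two kinds cancel, except for the sets containing $g$ or $(g')^+$. This gives
$$A(p^+)-A(p)=\frac1n\sum_{T\in\mathcal T}w(T)\Big(\mathbf 1\big[T\cup\{g'\}\in\mathscr S\big]-\mathbf 1\big[T\cup\{g\}\in\mathscr S\big]\Big).$$
By Lemma 7, this difference is positive if a proper solution exists, and zero otherwise. With Step 2, $p$ has maximal depth if and only if the crossword has no proper solution. This holds for both meanings of the maximum, since $p$ and $p^+$ are observed.

*Step 4: The parameters.* Given a sparse formula with $\ell$ variables, let $k$ be the least integer with $\lceil9\ell/k^2\rceil+12\le\log k$. Then $k^2\log k=\Theta(\ell)$ as $\ell\to\infty$. Choose a prime $s\in[4k,8k]$ by Bertrand's postulate. The alphabet in Lemma 2 has at most $k$ symbols, so we may regard it as a subset of $\mathbb Z_s$.

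For each matrix $\rho$ from Lemma 6, shift $R_i$ by the $i$th row of $\rho$ and $C_j$ by its $j$th column. The formula is satisfiable if and only if one of the shifted crosswords has a proper solution.

We have reduced satisfiability to $2^{O(k^2)}=2^{o(\ell)}$ samples. Each has size $2^{o(\ell)}$, is constructed in time $2^{o(\ell)}$, and satisfies $m^2\log m=O(\ell)$. An algorithm as in the statement would decide satisfiability in time $2^{O(\theta\ell)+o(\ell)}$, which contradicts ETH for small $\theta$. The last claim follows because $D_n(p)$ and $D_n(p^+)$ decide the question. ∎

The final theorem treats a single performance measure.

**Theorem 9.** Suppose all observations are linear orders.

1. All values of $D_n$ can be computed in time $2^{O(m^2)}\,\mathrm{poly}(n)$.
2. Under ETH, $D_n(p)$ cannot be computed in time $2^{\theta m^2}\,\mathrm{poly}(n)$, even if $p$ is linear.
3. A randomized algorithm computes $D_n(p)$ within $\pm\varepsilon$, with probability at least $2/3$, in time $\mathrm{poly}(n,m,1/\varepsilon)$.

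*Proof.* 1. For each set $R$ of pairs, process the distinct observations that meet $R$ as in Theorem 5. As the profile of $S$, record only $\min\{\#S,2\}$ and, for each pair, whether it lies in zero, one or several members.

At the end, keep the profiles with $\#S\ge2$ in which the pairs lying in one member are exactly those of $R$. By Lemma 1(4), this counts only ufg sets, and it counts each of them for exactly one $R$. The profile determines $\bigcup S$, and hence also $\bigcap S=\{(a,b)\mid(b,a)\notin\bigcup S\}$. There are $2^{O(N)}$ sets $R$ and profiles.

2. We turn a sparse formula into a set cover instance. Its elements are the $\ell$ variables and the at most $3\ell$ clauses. Each literal gives a set, consisting of its variable and the clauses that contain the literal. The formula is satisfiable if and only if $\ell$ sets suffice to cover all elements.

Each element shares a set with at most nine others. So we can color the elements with ten colors such that no set repeats a color. Put $t=\lceil\sqrt{4\ell}\rceil$, and pad each color to $t^2$ elements, giving each new element its own singleton set. The minimum cover size $\tau$ of the padded instance decides satisfiability.

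Take pairwise disjoint item sets $X_1,Y_1,\dots,X_{10},Y_{10}$ of size $t$, and identify the elements of color $i$ with the pairs in $X_i\times Y_i$. Then $m^2=O(\ell)$. Let $r_0$ be the linear order $Y_1,X_1,\dots,Y_{10},X_{10}$, and let $p$ be $X_1,Y_1,\dots,X_{10},Y_{10}$, with the same order inside each item set. Thus $p\setminus r_0$ is the set of elements.

For a set $F$ of the instance, obtain $r_F$ from $r_0$ as follows. For each $(x,y)\in F$ of color $i$, rearrange the segment $Y_i,X_i$ as
$$Y_i\setminus\{y\},\ x,\ y,\ X_i\setminus\{x\}.$$
The elements contained in $r_F$ are exactly those of $F$. Take the sample that lists $r_0$ exactly $H$ times and each $r_F$ once. It does not contain $p$.

For linear orders, $p\in\gamma(S)$ is equivalent to $p\subseteq\bigcup S$. So every such subset $S$ of the sample contains at least $\tau$ of the orders $r_F$. Conversely, a minimum cover together with $r_0$ has $p$ in its closure. An inclusion-minimal subset with this property is ufg, with witness $p$. Therefore $A(p)=\Theta(H^{-\tau})$ as $H\to\infty$ with the instance fixed.

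Every ufg subset of the sample contains some $r_F$, and $\{r_0,r_F\}$ is ufg. So $Z=\Theta(H^{-1})$, and $D_n(p)=\Theta(H^{1-\tau})$.

Multiplying $A(p)$ and $Z$ by $n^N$ shows that $D_n(p)=P(H)/Q(H)$ for polynomials of degree at most $N$. Compute the depth for $H=1,\dots,2N+1$. By linear algebra, find polynomials $\tilde P,\tilde Q$ of degree at most $N$, not both zero, with $\tilde P(H)=D_n(p)\tilde Q(H)$ at these points. The polynomial $\tilde PQ-P\tilde Q$ has degree at most $2N$ and has $2N+1$ zeros, so it vanishes. Hence $\tau=1+\deg\tilde Q-\deg\tilde P$. Thus polynomially many depth values, on samples of polynomial size, decide satisfiability.

3. Compute the total weight $Z_2$ of the two-element ufg sets. If it is zero, return 0. Otherwise repeat the following trial.

- Draw a ufg set $\{r,r'\}$ with probability $\nu_n(r)\nu_n(r')/Z_2$.
- Add each other distinct observation $z$ independently with probability $\nu_n(z)/(1+\nu_n(z))$, and call the result $S$.
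- Reject $S$ if it is not ufg, which Lemma 1(4) decides in polynomial time. Otherwise accept it with probability $\big[\binom{\#S}{2}(1+\nu_n(r))(1+\nu_n(r'))\big]^{-1}$.

By Lemma 1(2), a ufg set can arise from each of its two-element subsets. So it is produced and accepted with probability $w(S)/(Z_2\Pi)$. A trial therefore succeeds with probability $Z/(Z_2\Pi)>1/3$, and an accepted set has $p$ in its closure with probability $D_n(p)$. By Chebyshev's inequality, $O(\varepsilon^{-2})$ trials suffice to estimate this probability. ∎
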